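# Variance-Reduced Promise Iteration for Robust Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained in a simulator should remain safe when the real dynamics differ. Robust constrained Markov decision processes formalise this requirement, and Bossens and Nitanda (2025) state an $\tilde O(1/T^{1/3})$ rate for learning them from $T$ samples. This paper obtains the optimal rate $\tilde O(1/T^{1/2})$ with explicit dependence on all parameters. For $S$ states, $A$ actions, $m$ constraints, effective horizon $H$ and total variation budgets at most $\psi$, our algorithm uses $\tilde O(\min\{m+1,S\}\,SAH^3(1+\psi H)/\epsilon^2)$ samples. It competes with every history-dependent policy, needs no Slater, exploration or bounded-multiplier assumption, and runs in polynomial time for fixed $m$. Lower bounds match this count up to logarithms for every fixed $m$, and for all $m$ when $\psi\asymp1/H$. In the latter regime, insisting on a stationary policy costs a factor $S$ even with one constraint. For general $\ell_q$ sets, rectangular or not, the minimax sample complexity is $\tilde\Theta(S^2AH^4/\epsilon^2)$.

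## 1 Introduction

Deployed reinforcement learning agents must respect constraints under dynamics that differ from those seen in training. A robust constrained Markov decision process (RCMDP) captures both demands: it minimises a worst-case cost subject to bounds on $m$ other worst-case costs. Each cost has its own worst-case kernel, so the linear programming structure of constrained MDPs is lost.

Bossens and Nitanda (2025, Theorems 2 and 3) state that primal-dual mirror descent reaches average regret $O(\epsilon)$ after $\tilde O(\epsilon^{-3})$ samples for rectangular uncertainty sets. For non-rectangular sets they state $\tilde O(\epsilon^{-5})$ samples, with an error term that does not vanish. Ganguly and Ghosh (2025) reach $\tilde O(\epsilon^{-2})$ for one constraint, but they compete only with policies that meet the constraint on every trajectory. Kitamura et al. (2026) show that optimising over stationary policies is NP-hard when the number of constraints is part of the input. This leaves a basic question: how many samples does it take to reach the actual optimum of an RCMDP, and can an efficient algorithm attain that number?

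We answer with Promise Iteration, which returns a finite-memory policy (Theorem 1), and with lower bounds (Theorem 4). Theorems 2 and 3 treat stationary policies and general uncertainty sets. The analysis rests on four techniques.

- **Low-dimensional promise rules:** a policy promises a cost vector at each successor state, which takes $S(m+1)$ numbers. For $\ell_1$ sets, mixtures of rules with $3(m+1)$ parameters suffice.
- **Variance reduction for sets:** these rules are discontinuous in the sets being iterated. A shift of one parameter nevertheless makes successive backups close in mean square (Lemma 6).
- **Concave inflation:** a slightly concave map applied to all promises pays for the variance terms of all costs at once (Lemma 4).
- **Lower bounds from distance estimation:** choosing an action in an RCMDP can be as hard as estimating an $\ell_1$ distance between distributions.

## 2 Related work

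### 2.1 Guarantees for RCMDPs

Table 1 summarises the sample-based results. Kitamura et al. (2025) and Ganguly et al. (2025) give iteration bounds for gradient methods. Kitamura et al. (2026) refute the subgradient dominance property used in the former. Proposition 1 strengthens their hardness result to a single constraint. Gan and Mandal (2026) use a related gap reduction for a different constraint model.

The bound of Ganguly and Ghosh (2025) is episodic, so its horizon exponent is not directly comparable with ours. It also covers $\chi^2$ and KL sets, which Theorem 1 does not.

Our proofs use no lemma of Bossens and Nitanda (2025). In particular, their ratio bound $V_{\pi,p}\le\frac{M}{1-\gamma}V_{\pi,p'}$ fails for signed costs, as $p=p'$ with a negative value shows.

**Table 1.** Sample complexity up to logarithms. Here $\delta_{\mathcal P}$ is the degree of non-rectangularity.

| Work | Uncertainty set | Benchmark | Samples |
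|---|---|---|---|
| Bossens and Nitanda | rectangular | stationary, average regret | $\epsilon^{-3}$ |
| Bossens and Nitanda | non-rectangular | as above, with error $\delta_{\mathcal P}$ | $\epsilon^{-5}$ |
| Ghosh (2024) | rectangular | Markov, given an optimisation oracle | $\epsilon^{-2}$ |
| Ganguly and Ghosh | TV, $\chi^2$, KL; $m=1$ | feasible on every trajectory | $SAH^5\epsilon^{-2}$ |
| **Theorem 1** | rectangular $\ell_1$ | all policies | $\min\{m+1,S\}SAH^3(1+\psi H)\epsilon^{-2}$ |
| **Theorem 2** | rectangular $\ell_1$ | stationary | $S^2AH^3(1+\psi H)\epsilon^{-2}$ |
| **Theorem 3** | any $\ell_q$, also non-rectangular | stationary, no error term | $S^2AH^4\epsilon^{-2}$ |

### 2.2 Sample complexity of related models

The minimax rate is $SAH^3/\epsilon^2$ for MDPs (Azar et al., 2013) and for MDPs with one relaxed constraint (Vaswani et al., 2022). For non-robust multi-objective MDPs, the number of objectives enters only logarithmically (Wang, 2026). Shi et al. (2023) settle unconstrained robust MDPs with a common total variation radius. Like Bossens and Nitanda, we let the radius depend on the state-action pair.

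Several ideas are borrowed:

- The pessimistic halving scheme follows Sidford et al. (2018).
- Lemma 4 plays the role of the total variance argument of Azar et al. (2013).
- The sampling step of Theorem 3 is the plug-in argument of Panaganti and Kalathil (2022) and Yang et al. (2022).
- Theorem 4a adapts the near-cancellation in the $\chi^2$ instance of Shi et al. (2023).
- Theorem 4b–d use the moment matching of Cai and Low (2011), which Jiao et al. (2018) applied to $\ell_1$ distances.

### 2.3 Promised values

Iterating on sets of continuation values goes back to Abreu et al. (1990), and Judd et al. (2003) represent such sets by supporting half-spaces. Related planners for known models exist for risk constraints (Chow and Pavone, 2013), multi-objective games (Chen et al., 2013) and general constrained MDPs (McMahan, 2025). Our contribution is to run such a recursion from samples at the optimal rate.

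## 3 Preliminaries

An RCMDP has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution $\rho$, a discount $\gamma\in[0,1)$, costs $c=(c_0,\dots,c_m)$, thresholds $b_1,\dots,b_m$, and a set $\mathcal P$ of kernels. Put $d=m+1$ and $H=1/(1-\gamma)$. Inequalities, maxima $\vee$, minima $\wedge$, variances, scalar functions and addition of scalars all act coordinatewise. We write $qf=\sum_{s'}q(s')f(s')$.

For $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$, let $\sigma_{s,a}(w)=\max_{q\in\mathcal P_{s,a}}qw$, again coordinatewise. Policies may be randomised and history-dependent. The robust value $V_j^\pi(s)$ is the supremum of $\mathbb E\sum_t\gamma^tc_j(s_t,a_t)$ over adversaries who choose each transition law from $\mathcal P_{s_t,a_t}$ after seeing the history. If $\pi_{s,a}$ denotes the continuation of $\pi$ after $(s,a)$, then conditioning on the first step gives

$$V^\pi(s)=\sum_a\pi(a|s)\big[c(s,a)+\gamma\sigma_{s,a}(V^{\pi_{s,a}})\big].\tag{1}$$

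Let $V^\pi(\rho)=\rho V^\pi$. A policy is *feasible* if $V_j^\pi(\rho)\le b_j$ for all $j\ge1$. A policy $\hat\pi$ is an *$\epsilon$-solution relative to a class of policies* if

$$V_j^{\hat\pi}(\rho)\le b_j+\epsilon\quad(j\ge1),\qquad V_0^{\hat\pi}(\rho)\le V_0^\pi(\rho)+\epsilon\quad\text{for every feasible $\pi$ in the class.}$$

Let $V^j_{\pi,p}(\rho)$ be the value under a fixed kernel $p$, and let $W_j^\pi=\sup_{p\in\mathcal P}V^j_{\pi,p}(\rho)$. Then $W^\pi\le V^\pi(\rho)$, with equality for stationary $\pi$ (Iyengar, 2005). Guarantees for $V$ therefore imply guarantees for the fixed-kernel, stationary problem of Bossens and Nitanda. Their robust Lagrangian is

$$\Phi(\pi)=\sup_{p\in\mathcal P}\sup_{\lambda\ge0}\Big[V^0_{\pi,p}(\rho)+\sum_{j\ge1}\lambda_j\big(V^j_{\pi,p}(\rho)-b_j\big)\Big].$$

It equals $W_0^\pi$ if $W_j^\pi\le b_j$ for all $j\ge1$, and $+\infty$ otherwise.

A *controller* has a private memory $i$ from a finite set. In state $s$ it draws an action $a$ and a map $i'(\cdot)$ from next states to memories. Taking the conditional law of its action given the visible history yields a policy with the same values.

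**Lemma 1 (Promise keeping).** *Let $v(i,s)\in\mathbb R^d$ be defined on a set of pairs that the controller never leaves. Suppose that on this set*

$$\mathbb E\big[c(s,a)+\gamma\sigma_{s,a}\big(v(i'(\cdot),\cdot)\big)\big]\le v(i,s)+e.$$

*Then the controller started at $(i,s)$ has robust value at most $v(i,s)+eH$.*

*Proof.* Against any adversary, $\mathbb E[c(s_t,a_t)+\gamma v(i_{t+1},s_{t+1})]\le\mathbb E\,v(i_t,s_t)+e$. Multiply by $\gamma^t$ and sum. ∎

## 4 Promise Iteration for RCMDPs

### 4.1 General assumptions

**Assumption 1 (Bounded costs and nominal samples).** *The costs lie in $[0,1]$, and $c,b,\rho,\gamma$ are known. The nominal kernel $\bar p$ is unknown. A query at $(s,a)$ returns an independent draw from $\bar p_{s,a}$.*

Costs in $[-1,1]$ reduce to this case by an affine map. This access is weaker than that of Bossens and Nitanda, whose algorithm can simulate every kernel in $\mathcal P$.

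**Assumption 2 (Rectangular $\ell_1$ sets).** *For known budgets $\psi_{s,a}\le\psi\le1$,*

$$\mathcal P_{s,a}=\{q\in\Delta(\mathcal S):\tfrac12\|q-\bar p_{s,a}\|_1\le\psi_{s,a}\}.$$

Section 4.6 relaxes Assumption 2. Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set

$$K=\lceil\log_2(4H/\epsilon)\rceil,\quad u_k=2^{-k}H,\quad\eta=u_K,\quad R=3H,\quad\tau=K\lceil2H\rceil,$$

$$\kappa_k=\frac{u_k}{4000\lceil H\rceil},\quad\kappa=\kappa_K,\quad\beta_k=\frac{\kappa_k}{u_k(1+u_k+\psi H)},\quad\beta=\frac{\kappa}{R^2(\psi+1/H)}.$$

These choices give

$$\epsilon/8<\eta\le\epsilon/4,\qquad\beta\psi R^2\le\kappa,\qquad30\beta\le\eta/R^2,\qquad\beta\le\beta_k\le\frac1{4000H}.\tag{2}$$

When $(s,a)$ is fixed we drop it from $\sigma$ and $\bar p$, and $\mathrm{Var}$ denotes variance under $\bar p_{s,a}$.

### 4.2 Pessimistic robust backups

The first lemma is the standard dual form of an $\ell_1$ backup (Iyengar, 2005).

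**Lemma 2 (Dual form).** *Let $w:\mathcal S\to\mathbb R$. If $\ell\le h$ and $w\le h$, then $\sigma(w)\le\bar p(w\vee\ell)+\psi_{s,a}(h-\ell)$. Equality holds for $h=\max w$ and some value $\ell$ of $w$.*

*Proof.* The inequality holds because $w\le w\vee\ell\in[\ell,h]$. For equality, take the least value $\ell$ with $\bar p(w\le\ell)\ge\psi_{s,a}$, and move mass $\psi_{s,a}$ from the lowest values of $w$ to a maximiser. ∎

For a batch of samples with empirical mean $\hat pf$ and uncorrected empirical variance $\widehat{\mathrm{Var}}f$, define

$$\mathrm{UCB}_{\beta',\kappa'}(f)=\hat pf+2\beta'\widehat{\mathrm{Var}}f+2\kappa'.$$

**Lemma 3 (Confidence bound).** *Let $f$ be fixed with $\beta'(\max f-\min f)\le1/2$. If the batch has at least $L/(\beta'\kappa')$ samples, then with probability at least $1-2e^{-L}$,*

$$\bar pf\le\mathrm{UCB}_{\beta',\kappa'}(f)\le\bar pf+5\beta'\,\mathrm{Var}f+3\kappa'.$$

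The proof is in Appendix A.1. Next, define

$$\hat\sigma(w)=\min_{\ell\in w(\mathcal S)}\big[\mathrm{UCB}_{\beta,\kappa}(w\vee\ell)+\psi_{s,a}(\max w-\ell)\big].$$

Clipping does not increase variance. So whenever the confidence bounds involved are valid,

$$\sigma(w)\le\hat\sigma(w)\le\sigma(w)+5\beta\,\mathrm{Var}\,w+3\kappa.\tag{3}$$

To absorb the variance term, let $\phi(x)=x+\eta x(R-x)/R^2$. This is a concave, increasing, $\sqrt2$-Lipschitz map of $[0,R]$ onto itself, and $x\le\phi(x)\le x+\eta/4$.

**Lemma 4 (Concave inflation).** *For every $v:\mathcal S\to[0,R]^d$,*

$$c(s,a)+\gamma\big[\sigma(\phi(v))+15\beta\,\mathrm{Var}\,\phi(v)\big]\le\phi\big(c(s,a)+\gamma\sigma(v)\big)+30\kappa.$$

*Proof.* Work in one coordinate and let $q\in\mathcal P_{s,a}$. Since $\phi$ is quadratic,

$$q\phi(v)=\phi(qv)-(\eta/R^2)\mathrm{Var}_q\,v.$$

Also $\mathrm{Var}\,\phi(v)\le2\bar p(v-qv)^2\le2\mathrm{Var}_q\,v+2\psi R^2$. By (2), therefore, $q\phi(v)+15\beta\,\mathrm{Var}\,\phi(v)\le\phi(\sigma(v))+30\kappa$. Maximise over $q$. Finally, concavity gives $c+\gamma\phi(x)\le(1-\gamma)\phi(cH)+\gamma\phi(x)\le\phi(c+\gamma x)$. ∎

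### 4.3 The algorithm

Let $G=\kappa\mathbb Z\cap[0,R]$. This grid contains $R$ and every $u_k$. Let $M=\lceil dR/\kappa\rceil$, and let $\Lambda$ be the set of probability vectors in $M^{-1}\mathbb Z^d$. Every probability vector lies within $\ell_1$ distance $\kappa/R$ of $\Lambda$. Put

$$\Theta=\{(\lambda,\ell,h)\in\Lambda\times G^d\times G^d:\ell\le h\}.$$

For a family of sets $U(s)\subseteq G^d$ and any $h\in\mathbb R^d$, define

$$g^U_{\lambda,\ell,h}(s')=\min\{\lambda\cdot(x\vee\ell):x\in U(s'),\ x\le h\},\qquad\min\emptyset=\infty.$$

When $g^U_\theta$ is finite, the *promise rule* $z^U_\theta(s')$ is a fixed minimiser. Lemma 2 gives

$$\lambda\cdot\sigma(z^U_\theta)\le\bar pg^U_\theta+\psi_{s,a}\,\lambda\cdot(h-\ell).\tag{4}$$

The batch sizes are $N=\lceil L/(\beta\kappa)\rceil$ and $n_k=\lceil L/(\beta_k\kappa_k)\rceil$, where

$$L=3\min\{d,S\}\log(M+1)+\log(6dS^2A\tau^2/\delta).$$

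**Algorithm 1 (Promise Iteration).** Every batch is fresh and is drawn at every pair $(s,a)$.

1. Set $t=0$ and $U_0(s)=\{H\mathbf 1\}$ for all $s$.
2. For each epoch $k=0,\dots,K-1$, set $U^\circ=U_t$, draw an anchor batch of size $N$, and repeat steps 3–4 $\lceil2H\rceil$ times.
3. Draw a batch of size $n_k$. For $\theta=(\lambda,\ell,h)\in\Theta$, put $g_\theta=g^{U_t}_\theta$ and $g^\circ_\theta=g^{U^\circ}_{\lambda,\ell,h+2u_k}$. Compute
$$F_{s,a}(\lambda)=\min_{\ell,h}\big[\mathrm{UCB}_{\beta,\kappa}(g^\circ_\theta)+\mathrm{UCB}_{\beta_k,\kappa_k}(g_\theta-g^\circ_\theta)+\psi_{s,a}\,\lambda\cdot(h-\ell)\big].$$
The first bound uses the anchor batch and the second uses the new batch. The minimum is over those $\theta$ for which both functions are finite.
4. Let $U_{t+1}(s)$ consist of all $x\in G^d$ such that
$$\lambda\cdot x\ge\kappa+\min_a\big[\lambda\cdot c(s,a)+\gamma F_{s,a}(\lambda)\big]\quad\text{for all }\lambda\in\Lambda.$$
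Increase $t$ by one.
5. After the last epoch, draw a batch of size $N$ to define $\hat\sigma$. For each $t<\tau$, $s$ and $x\in U_{t+1}(s)$, solve a linear programme for a distribution $\mu_{t,s,x}$ on pairs $(a,\theta)$ with
$$\mathbb E_{\mu_{t,s,x}}\big[c(s,a)+\gamma\hat\sigma_{s,a}(\phi(z_\theta^{U_t}))\big]\le\phi(x)+33\kappa.\tag{5}$$
6. Return these distributions and the polytope $\mathcal C=\eta\mathbf 1+\sum_s\rho(s)\,\mathrm{conv}\,U_\tau(s)$.

The resulting controller remembers a clock and a promise. With memory $(t+1,x)$ in state $s$, it draws $(a,\theta)\sim\mu_{t,s,x}$, plays $a$, and moves to memory $(t,z^{U_t}_\theta(s'))$. With memory $(0,H\mathbf 1)$ it acts arbitrarily and keeps that memory. A point $y\in\mathcal C$, written as a convex combination, specifies a distribution of initial promises in each $U_\tau(s)$. Call the corresponding policy $\pi_y$.

### 4.4 Analysis of Promise Iteration

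Let $\mathcal E$ be the event that every confidence bound evaluated by the algorithm satisfies Lemma 3. Appendix A.2 shows that $\mathbb P(\mathcal E)\ge1-\delta$. The next three lemmas hold on $\mathcal E$.

**Lemma 5 (Soundness).** *For every $x\in U_{t+1}(s)$ there is a distribution $\mu$ on pairs $(a,\theta)$ with*

$$\mathbb E_\mu\big[c(s,a)+\gamma\sigma_{s,a}(z_\theta^{U_t})\big]\le x.$$

*Consequently, for every $t$ and $x\in U_t(s)$, some policy has $V^\pi(s)\le x$.*

*Proof.* Put $y_{a,\theta}=c(s,a)+\gamma\sigma_{s,a}(z_\theta^{U_t})\in[0,R]^d$. By (4), Lemma 3 and step 4,

$$\min_{a,\theta}\lambda\cdot(y_{a,\theta}-x)\le-\kappa\quad\text{for all }\lambda\in\Lambda.$$

Since $\Lambda$ is a $\kappa/R$-net, this minimum is at most $0$ for every probability vector $\lambda$. The minimax theorem supplies $\mu$. For the second claim, apply Lemma 1 with $v((t,x),s)=x$ and $e=0$. ∎

Call a family $U$ *$e$-complete* if, for every $s$ and every policy $\pi$, some $x\in U(s)$ satisfies $x\le\phi(V^\pi(s))+e$.

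**Lemma 6 (Variance-reduced backup).** *Suppose that $U_t$ and $U^\circ$ are $u_k$-complete during epoch $k$. Let $w:\mathcal S\to[0,R]^d$ be such that every $U_t(s')$ contains a point below $w(s')$. Then for all $s,a$ and $\lambda\in\Lambda$,*

$$F_{s,a}(\lambda)\le\lambda\cdot\big[\sigma(w)+15\beta\,\mathrm{Var}\,w\big]+967\kappa_k.$$

*Proof.* Write $u=u_k$. Let $\ell^*,h^*\in[0,R]^d$ give equality in Lemma 2 for each coordinate of $w$, and put $g^*=\lambda\cdot(w\vee\ell^*)$. Then

$$\bar pg^*+\psi_{s,a}\lambda\cdot(h^*-\ell^*)=\lambda\cdot\sigma(w),\qquad\mathrm{Var}\,g^*\le\lambda\cdot\mathrm{Var}\,w.$$

*Choice of parameter.* Round $\ell^*,h^*$ down to $\ell,h^0\in G^d$. For $r\in\{0,4u,8u,\dots\}$, let $g_r=g^{U_t}_{\lambda,\ell,h^0+r}$. A grid point below $w(s')$ is also below $h^0$, so $g_r\le g^*$. The sequence $g_r$ is non-increasing and eventually constant. We can therefore choose $r$ to minimise $\bar pg_r+2\psi_{s,a}r$.

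The functions $Z=g^*-g_r$ and $Y=g_r-g_{r+4u}$ take values in $[0,R]$. Comparing $r$ with $0$ and with $r+4u$ gives

$$\psi_{s,a}r\le\tfrac12\bar pZ,\qquad\bar pY\le8\psi u.\tag{6}$$

Take $h=(h^0+r)\wedge R$ and $\theta=(\lambda,\ell,h)$. All promises lie below $R$, so the cap changes neither $g_\theta$ nor $g_\theta^\circ$. In particular, $g_\theta=g_r$.

*Distance to the anchor.* By Lemma 5 and completeness, every $x\in U_t(s')$ has some $x'\in U^\circ(s')$ with $x'\le x+2u$. The same holds with the two families exchanged. Hence

$$g_{r+4u}-2u\le g^\circ_\theta\le g_r+2u.$$

Thus $g^\circ_\theta$ is finite, and $D=g_\theta-g^\circ_\theta$ satisfies $|D|\le Y+2u$. By (6),

$$\bar pD^2\le2R\,\bar pY+8u^2\le48u(u+\psi H),\qquad\text{so}\qquad\beta_k\,\bar pD^2\le48\kappa_k.$$

*Collecting terms.* Since $h-\ell\le h^*-\ell^*+r+\kappa$, inequality (6) also gives

$$\bar pg_\theta+\psi_{s,a}\lambda\cdot(h-\ell)\le\lambda\cdot\sigma(w)-\tfrac12\bar pZ+\kappa.$$

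By Lemma 3, $F_{s,a}(\lambda)$ exceeds the left side by at most $5\beta\,\mathrm{Var}\,g^\circ_\theta+5\beta_k\bar pD^2+6\kappa_k$. The identity $g^\circ_\theta=g^*-Z-D$ gives

$$\mathrm{Var}\,g_\theta^\circ\le3\lambda\cdot\mathrm{Var}\,w+3R\,\bar pZ+3\bar pD^2.$$

Since $15\beta R\le1/2$, the terms in $\bar pZ$ have a non-positive sum. The remaining error is at most $20\beta_k\bar pD^2+7\kappa_k\le967\kappa_k$. ∎

**Lemma 7 (Completeness).** *The family $U_\tau$ is $\eta$-complete.*

*Proof.* The family $U_0$ is $u_0$-complete. Suppose that the anchor of epoch $k$ is $u_k$-complete, and that $U_t$ is $e$-complete with $0\le e\le u_k$.

Fix $\pi$ and $s$. For each $a$, apply Lemma 6 to $w=\phi(V^{\pi_{s,a}})+e$, and then apply Lemma 4. Average over $a\sim\pi(\cdot|s)$, using (1) and the concavity of $\phi$. For every $\lambda\in\Lambda$, this gives

$$\min_a\big[\lambda\cdot c(s,a)+\gamma F_{s,a}(\lambda)\big]\le\lambda\cdot\phi(V^\pi(s))+\gamma e+997\kappa_k.$$

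So $\phi(V^\pi(s))+\gamma e+998\kappa_k$, rounded up to $G^d$, belongs to $U_{t+1}(s)$. Because $999\kappa_k\le u_k/(4H)$, the family $U_{t+1}$ is $e'$-complete with $e'=\gamma e+u_k/(4H)\le u_k$. After $\lceil2H\rceil$ steps, the error is at most $(\exp(-2)+1/4)u_k\le u_{k+1}$. ∎

**Theorem 1 (Sample complexity of Promise Iteration).** *Under Assumptions 1 and 2, Algorithm 1 makes*

$$T=O\!\left(KL\,\frac{SAH^3(1+\psi H)}{\epsilon^2}\right)=\tilde O\!\left(\min\{m+1,S\}\,\frac{SA\,(1-\gamma+\psi)}{(1-\gamma)^4\epsilon^2}\right)$$

*queries and runs in time $\mathrm{poly}(S,A,\log\frac1\delta)\,(2dH/\epsilon)^{O(d)}$. With probability at least $1-\delta$, the following hold simultaneously for all thresholds $b$.*

**(a) Pareto frontier:** *every $y\in\mathcal C$ satisfies $V^{\pi_y}(\rho)\le y$. For every policy $\pi$, some $y\in\mathcal C$ satisfies $y\le V^\pi(\rho)+\epsilon$.*

**(b) Near-optimality:** *suppose a feasible policy exists, and let $y$ minimise $y_0$ over $\mathcal C$ subject to $y_j\le b_j+\epsilon$ for $j\ge1$. Then $\pi_y$ is an $\epsilon$-solution relative to all policies.*

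**(c) Zero violation and robust Lagrangian regret:** *suppose some policy meets every constraint with slack $\zeta\ge\epsilon$, where $\zeta$ need not be known. Let $y$ minimise $y_0$ over $\mathcal C$ subject to $y_j\le b_j$ for $j\ge1$. Then $\pi_y$ is feasible and is within $\epsilon(1+H/\zeta)$ of the optimal cost. In particular, $\Phi(\pi_y)\le\Phi(\pi)+\epsilon(1+H/\zeta)$ for every stationary $\pi$.*

*Proof.* Work on $\mathcal E$.

**(a)** By (3), Lemma 4 and Jensen's inequality, the distribution from Lemma 5 satisfies (5). Every programme in step 5 is therefore feasible.

By (3), any solution also satisfies (5) with $\sigma$ in place of $\hat\sigma$. Apply Lemma 1 with $v((t,x),s)=\phi(x)$ and $e=33\kappa$. Its hypothesis holds at clock zero because $\phi(H)\ge H$. The controller started with promise $x$ thus has value at most $\phi(x)+33\kappa H\le x+\eta$. Averaging over initial promises gives $V^{\pi_y}(\rho)\le y$.

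The second claim follows from Lemma 7, since $\eta/4+\eta+\eta\le\epsilon$.

**(b)** Apply (a) to each feasible policy.

**(c)** Take the points that (a) provides for an arbitrary feasible $\pi$ and for the policy with slack. Mix them with weights $1-\epsilon/\zeta$ and $\epsilon/\zeta$. The mixture lies in $\mathcal C$ and meets the thresholds. Its coordinate $0$ is at most $V_0^\pi(\rho)+\epsilon+H\epsilon/\zeta$.

**Sample complexity:** we have $N=O(LH^3(1+\psi H)/\epsilon^2)$ and $n_k=O(LH^2(1+\psi H)/\epsilon)$. Each pair receives $(K+1)N+\lceil2H\rceil\sum_kn_k$ queries. All enumerations and linear programmes have size polynomial in $S,A,\tau$ and $|\Theta|\le(M+1)^{3d}$. ∎

### 4.5 Extension to stationary policies

The same estimates can produce a stationary policy, at a higher cost.

**Theorem 2 (Stationary policies).** *Under Assumptions 1 and 2, suppose a feasible stationary policy exists. Then $\tilde O(S^2AH^3(1+\psi H)/\epsilon^2)$ queries suffice to find, with probability $1-\delta$, a stationary $\epsilon$-solution relative to stationary policies.*

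The proof, in Appendix B.1, uses exhaustive search. The next result, proved in Appendix B.2, shows that no polynomial-time replacement exists unless $\mathrm P=\mathrm{NP}$.

**Proposition 1 (Hardness with one constraint).** *Finding such a stationary $\epsilon$-solution is NP-hard, even for known $\bar p$, $m=1$, $\gamma=1/2$ and $\epsilon=1/200$.*

### 4.6 Extension to general and non-rectangular uncertainty sets

Call a non-empty compact set $\mathcal K\subset\mathbb R^{S\times A\times S}$ *solid* if it is closed under moving entries towards zero. For a known solid $\mathcal K$, let $\mathcal P=\mathcal P(\bar p)$ consist of all kernels $p$ with $p-\bar p\in\mathcal K$. This covers weighted $\ell_q$ balls, whether $(s,a)$-rectangular, $s$-rectangular or non-rectangular. Convexity is not required. In this subsection, feasibility and $\epsilon$-solutions refer to $W^\pi$.

**Theorem 3 (General uncertainty sets).** *Under Assumption 1, suppose a feasible stationary policy exists. With $O\big(SA(S+\log\frac{SA}{\delta})H^4/\epsilon^2\big)$ queries, the following hold with probability $1-\delta$.*

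**(a)** *Exhaustive search finds a stationary softmax $\epsilon$-solution relative to stationary policies. If the multipliers in $\Phi$ are capped at $B_\lambda$, it also minimises $\Phi$ over stationary policies to within $\epsilon(1+mB_\lambda)$.*

**(b)** *Suppose the sets $\mathcal P(\cdot)$ are $s$-rectangular and admit polynomial-time linear optimisation. Then a controller that is an $\epsilon$-solution relative to stationary policies can be found in the time bound of Theorem 1. For any explicitly given compact $s$-rectangular set with such an optimisation routine, this requires no queries.*

The proof is in Appendix B.3.

## 5 Lower bounds

Consider a learner that makes at most $T$ adaptive queries and has unlimited computation. It *solves* a class of instances if it returns an $\epsilon$-solution with probability at least $9/10$ on every feasible instance of the class. In the *unrestricted* problem, the output and the benchmark range over all policies. In the *stationary* problem, both are stationary.

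**Theorem 4 (Minimax lower bounds).** *There is an absolute constant $C$ such that the following hold whenever $\epsilon\le1$, $A\ge10$ and $S,H\ge C\log^3(SA)$. Parts (a)–(c) concern the instances of Assumption 2.*

**(a) Budget:** *for either problem and any $m\ge0$,*
$$T\ge\frac{SAH^3(1+\psi H)}{C\epsilon^2}.$$

**(b) Number of constraints:** *for the unrestricted problem with $\psi\ge1/H$,*
$$T\ge\frac{\min\{m,S\}\,SAH^3}{C\epsilon^2\log^3(SA)}.$$

**(c) Stationarity:** *for the stationary problem with $m\ge1$ and $\psi\ge1/H$,*
$$T\ge\frac{S^2AH^3}{C\epsilon^2\log^2(SA)}.$$

**(d) General sets:** *for either problem, any $m\ge0$, and $(s,a)$-rectangular $\ell_\infty$ sets with pair-dependent radii,*
$$T\ge\frac{S^2AH^4}{C\epsilon^2\log^2(SA)}.$$

The proof is in Appendix C. It applies whether values are measured by $V$ or by $W$.

Up to logarithms, Theorem 1 is therefore optimal in $S,A,H,\psi$ and $\epsilon$ for every fixed $m$. Theorems 1 and 2 are optimal for all $m\ge1$ when $\psi\asymp1/H$. Theorem 3 is optimal over its class.

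## 6 Conclusion

RCMDPs can be learned at the rate $\tilde O(1/T^{1/2})$. For $\ell_1$ sets and a fixed number of constraints, a finite-memory policy attains the minimax sample complexity in polynomial time. Stationary policies are harder both to learn and to compute.

Two questions remain open. When $m$ and $\psi H$ are both large, our upper bound contains their product, while the lower bound contains their sum. Also, the hard instances use budgets that vary across pairs, so a common budget may allow a better dependence on $H$.

## A Supporting proofs for Promise Iteration

### A.1 Confidence bound

Let $y=\beta'(f-\bar pf)$, so that $|y|\le1/2$. On this range,

$$e^{-y-y^2}\le1-y,\qquad e^{y+2y^2}\le1+y+5y^2.$$

The second inequality holds because the power series of $e^{y+2y^2}$ has non-negative coefficients and $4(e-3/2)<5$.

Put $\xi=\bar pf-\hat pf$. Apply Markov's inequality to the product of each exponential over the batch. With probability at least $1-2e^{-L}$,

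$$\xi\le\beta'(\widehat{\mathrm{Var}}f+\xi^2)+\kappa',\qquad-\xi+2\beta'(\widehat{\mathrm{Var}}f+\xi^2)\le5\beta'\,\mathrm{Var}f+\kappa'.$$

If $\xi\ge0$ then $\beta'\xi^2\le\xi/2$. The first inequality therefore gives $\xi\le2\beta'\widehat{\mathrm{Var}}f+2\kappa'$, which is the lower bound of Lemma 3. The second gives the upper bound. ∎

### A.2 Probability of $\mathcal E$

The functions evaluated on a batch belong to a family determined before that batch is drawn. For an anchor batch, this family consists of the finite functions $g^\circ_\theta$.

Each family has at most $\tau dS|\Theta|\le\tau dS(M+1)^{3d}$ members. Its functions take values in $(\kappa/M)\mathbb Z\cap[-R,R]$ in step 3, and in $\phi(G)$ in step 5. So it also has at most $(M+1)^{3S}$ distinct members.

All ranges have length at most $2R$, so Lemma 3 applies by (2). There are at most $3\tau SA$ batches. Conditioning on the past and taking a union bound gives failure probability at most

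$$6dS^2A\tau^2(M+1)^{3\min\{d,S\}}e^{-L}=\delta.\qquad∎$$

## B Supporting proofs for the extensions

### B.1 Stationary policies

Draw one batch of size $N$, now with $L=S\log(M+1)+\log(2SA/\delta)$. With probability $1-\delta$, inequality (3) holds for every $w:\mathcal S\to G$.

Call a stationary $\pi$ and a function $v:\mathcal S\to G^d$ *certified* if

$$\sum_a\pi(a|s)\big[c(s,a)+\gamma\hat\sigma_{s,a}(v)\big]\le v(s)\quad\text{for all }s.$$

By Lemma 1, a certified pair has $V^\pi\le v$.

Conversely, given a stationary $\pi$, let $v$ be $\phi(V^\pi)+\eta$ rounded up to the grid. Then $v\le V^\pi+\epsilon$ and $\mathrm{Var}\,v\le2\mathrm{Var}\,\phi(V^\pi)+2\kappa^2$. By (3), Lemma 4 and concavity, the left side above is at most $\phi(V^\pi(s))+\gamma\eta+35\kappa\le v(s)$. So $(\pi,v)$ is certified.

It remains to minimise $\rho v_0$ over certified pairs with $\rho v_j\le b_j+\epsilon$. This is done by enumerating $v$ and solving a linear programme for $\pi$. ∎

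### B.2 Hardness with one constraint

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a tenth of the clauses (Håstad, 2001). Given a formula, build the following instance. Unspecified costs and budgets are zero.

- The initial state is a uniformly random clause, whose actions lead to its literals.
- Variable $i$ is an absorbing state with actions *true*, of cost $(0,1)$, and *false*, of cost $(1,0)$.
- Three further absorbing states $o_+,o_-,\bot$ have costs $(0,1)$, $(1,0)$ and $(1,1)$.
- A literal of sign $\pm$ moves to its variable or to $o_\pm$, with probability $1/2$ each, and has budget $1/2$.

At a literal, the adversary for each cost replaces the cheaper successor by $\bot$. Let a stationary policy choose *true* at variable $i$ with probability $x_i$. Call $1-x_i$ the *falsity* of the positive literal and $x_i$ that of the negative literal. If $f$ is the expected falsity of the chosen literal, then

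$$V_0^\pi(\rho)+V_1^\pi(\rho)=\gamma^2H\Big(\frac32+\frac f2\Big)=\frac34+\frac f4.$$

A satisfiable formula allows $f=0$. Rounding the $x_i$ independently falsifies each clause with probability at most its least falsity. So in the other case, every policy has $f\ge1/10$.

Run the solver for each threshold $b_1\in\epsilon\mathbb Z\cap[0,2]$ and evaluate its outputs. If the formula is satisfiable, some output has sum at most $3/4+3\epsilon<3/4+1/40$. In the other case, none does. ∎

### B.3 General uncertainty sets

Let $\hat p$ be the empirical kernel and put $e=\epsilon/(16H^2)$. By Hoeffding's inequality and a union bound over pairs and subsets of $\mathcal S$, with probability $1-\delta$ every row of $\hat p$ is within total variation $e$ of $\bar p$.

Take $p=\bar p+x\in\mathcal P(\bar p)$. In each row, replace the negative part $x^-$ by $x^-\wedge\hat p$. This removes mass at most $e$, because $x^-\le\bar p$. Scale down the positive part to restore a zero row sum, and call the result $x'$.

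By solidity, $p'=\hat p+x'\in\mathcal P(\hat p)$, and its rows are within total variation $2e$ of those of $p$. Under any policy, coupled trajectories differ by time $t$ with probability at most $2et$. So all values under $p$ and $p'$ differ by at most $2eH^2=\epsilon/8$. The argument is symmetric in $\bar p$ and $\hat p$.

Replacing $\bar p$ by $\hat p$ therefore changes every $W^\pi_j$ by at most $\epsilon/8$, and the capped $\Phi$ by at most $(1+mB_\lambda)\epsilon/8$.

**(a)** Values are uniformly continuous in the stationary policy and the kernel. Take finite nets of strictly positive policies and of $\mathcal P(\hat p)$, each accurate to $\epsilon/8$ in value. Minimise over these nets with thresholds $b_j+\epsilon/2$, or minimise the capped $\Phi$.

**(b)** Let $\mathcal P_s$ be the factors of $\mathcal P(\hat p)$, or of the given set. Start from $U_0(s)=\{H\mathbf 1\}$. For each $x\in G^d$, consider $\pi\in\Delta(\mathcal A)$ and weights $\mu(a,s',z)\ge0$, for $z\in U_t(s')$, such that $\sum_z\mu(a,s',z)=\pi(a)$. Over this polytope, minimise

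$$\max_j\max_{q\in\mathcal P_s}\Big\{\sum_a\Big[\pi(a)c_j(s,a)+\gamma\sum_{s',z}q(s'|a)\,\mu(a,s',z)\,z_j\Big]-x_j\Big\}.$$

The objective is convex and Lipschitz, so projected subgradient descent reaches accuracy $\kappa$ within the stated time. Put $x$ in $U_{t+1}(s)$ if the value found is at most $0$.

The controller plays $a\sim\pi$ and draws its next promise from $\mu(a,s',\cdot)/\pi(a)$. By the proof of Lemma 1, it keeps its promises.

For a stationary policy, let $v$ solve its robust Bellman equation, so that its worst-case value is $\rho v$ (Wiesemann et al., 2013). By induction, $U_t(s)$ contains a point below $v(s)+e_t$, where $e_0=H$ and $e_{t+1}=\gamma e_t+2\kappa$. Hence $e_\tau\le2\eta\le\epsilon/2$. Minimising coordinate $0$ over $\sum_s\rho(s)\,\mathrm{conv}\,U_\tau(s)$, with thresholds $b_j+3\epsilon/4$, gives the claim. ∎

## C Supporting lemmas and proofs for the lower bounds

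### C.1 Identifying special arms

An *arm* is a state-action pair with an unknown transition law. We regard its samples as a stream drawn in advance.

**Lemma 8 (Identification).** *Consider $J$ groups of $B\ge10$ arms. Independently in each group, one uniformly random arm is special. Given these choices the streams are independent, with one law for ordinary arms and another for special arms. Suppose the two laws of the first $\lfloor N_0\rfloor$ samples are within total variation $1/10$.*

*A learner makes at most $T$ queries and outputs non-negative weights summing to $1/J$ in each group. If the total weight $w_*$ of the special arms has $\mathbb Ew_*\ge0.4$, then $T\ge JBN_0/100$.*

*Proof.* In any run, at most $J/10$ groups receive more than $10T/J$ queries. Discarding their weights reduces $w_*$ by at most $0.1$.

Fix a group, and abort the run with weight zero if this group exceeds that allowance. First make all its arms ordinary, and pick one of them uniformly at random. This arm has expected weight at most $1/(JB)$. It is queried more than $N_0$ times with probability at most $10T/(JBN_0)$.

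Now replace its stream by a maximally coupled special stream. The run changes only if the coupling fails or the arm is queried more than $N_0$ times. Summing over groups gives

$$0.4\le0.1+\frac1B+0.1+\frac{10T}{JBN_0}.\qquad∎$$

### C.2 Moment matching

We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on polynomial approximation of $|t|$. They give an absolute constant $c_*>0$ with the following property. For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$, and whose absolute means $\mu_i=\int|t|\,d\nu_i$ satisfy $\mu_1-\mu_0\ge c_*/k$.

Take $k=2\lceil\log_2(SA)\rceil$ and $\iota=(\mu_1-\mu_0)/18$. Let $n\le S$. Give each arm $\alpha$ independent variables $X_{\alpha,1},\dots,X_{\alpha,n}$, with law $\nu_1$ if the arm is special and $\nu_0$ otherwise. Introduce $2n$ states $y=(i,\pm)$, called *sites*. For $\omega\in(0,1]$, put

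$$p_{\alpha,(i,\pm)}=\frac{1\pm\omega X_{\alpha,i}}{2n},\qquad\bar X_\alpha=\frac1n\sum_i|X_{\alpha,i}|.$$

Then

$$\sum_y\Big(p_{\alpha,y}-\frac1{2n}\Big)_+=\frac{\omega}{2}\bar X_\alpha.\tag{7}$$

**Lemma 9 (Indistinguishability).** *Suppose an arm leads to site $y$ with probability $\varrho\,p_{\alpha,y}$, and all its other probabilities are fixed. Then the total variation condition of Lemma 8 holds with $N_0=n/(\varrho\omega^2)$.*

*Proof.* Condition on the samples with their signs erased, whose law does not depend on $X$. Suppose index $i$ occurs $n_i$ times. The signs belonging to different indices are independent.

Relative to uniform signs $\xi$, those of index $i$ have density $\int\prod_l(1+\omega t\xi_l)\,d\nu(t)$. By Parseval's identity and moment matching, the two densities are within total variation

$$\Big(\sum_{l>k}\binom{n_i}{l}\omega^{2l}\Big)^{1/2}.$$

We have $\mathbb E\binom{n_i}l\le(N_0\varrho/n)^l/l!$. Jensen's inequality and a sum over $i$ bound the total by $n/\sqrt{k!}\le n/(SA)\le1/10$. ∎

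Suppose $n\ge C_1k^3$ for a large absolute constant $C_1$. By Hoeffding's inequality, with probability at least $0.9$ every $\bar X_\alpha$ is within $\iota$ of its mean. Call such an instance *typical*. On a typical instance, $\sum_\alpha w_\alpha\bar X_\alpha\le\mu_0+\iota+18\iota w_*$, and so

$$\sum_\alpha w_\alpha\bar X_\alpha\ge\mu_1-8\iota\quad\Longrightarrow\quad w_*\ge\tfrac12.\tag{8}$$

If every $\epsilon$-solution of a typical instance satisfies the premise of (8), then $\mathbb Ew_*\ge0.8\cdot\frac12$, and Lemma 8 applies.

### C.3 Proof of Theorem 4

Put $r=1/H$ and $\gamma'=\gamma(1-2r)$, so that $1-\gamma'=(1+2\gamma)/H$. The state $\top$ is absorbing with zero costs. Unless stated otherwise, $c_0=1$, and all constraint costs, thresholds and budgets are zero. Spare states copy $\top$, and spare actions copy existing ones.

Call $H-V_0$ the *saving*. In each part, the weights depend only on the returned policy, so the learner can compute them.

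**(a)** Take $J=S-1$ *hub* states, with $\rho$ uniform on them. The actions of a hub form a group. An ordinary arm moves to $\top$ with probability $p=\psi/4+r$, and a special arm does so with probability $p+r\omega$, where $\omega=24\epsilon/H$. Otherwise the state is unchanged. Every arm has budget $\psi/4$.

Playing the special arms gives robust value $v=H/(1+\gamma(1+\omega))\ge H/3$ at every hub.

Evaluate the returned policy under the kernel that moves mass $\psi/4$ from $\top$ to the self-loop. Each use of an ordinary arm then has Bellman gap $\gamma r\omega v$, and the process stays at the hub with probability at least $1-2r$ per step.

Let $w$ be the policy's normalised $\gamma'$-discounted frequency of arms when it is fed only self-loops. Its excess cost is at least

$$\frac{\gamma r\omega v}{1-\gamma'}(1-w_*)\ge\frac{\omega H}{12}(1-w_*)=2\epsilon(1-w_*).$$

So an $\epsilon$-solution has $w_*\ge1/2$. The KL divergence per sample is at most $2r^2\omega^2/p$. By Pinsker's inequality, Lemma 8 applies with $N_0=p/(100r^2\omega^2)$, which proves (a).

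**Construction for (b) and (c).** Take a deterministic binary decision tree of depth $D$, with $S/32<2^D\le S/16$. Its leaves are hubs, and their $2^DA$ arms form one group.

Arm $\alpha$ stays put with probability $1-2r$, moves to $\top$ with probability $r$, and moves to site $y$ with probability $rp_{\alpha,y}$. Its budget is $r$. Sites are absorbing and offer a *safe* action with $c_0=1$ and a *risky* action with $c_0=0$. There is also an absorbing state $\bot$. Put

$$\Gamma=\frac{\gamma^{D+1}H}{1+2\gamma}\ge\frac H{12},\qquad\omega=\frac{32\epsilon}{\Gamma\iota}\le1.$$

For a policy, define $w_\alpha$ as in (a), counting time from arrival at a hub. Let $x_{\alpha,y}\in[0,1]$ be its normalised discounted frequency of risky actions after leaving through $\alpha$ to $y$, averaged with the weights that define $w_\alpha$. Set

$$P=\sum_{\alpha,y}w_\alpha p_{\alpha,y}x_{\alpha,y},\qquad Q=\frac1{2n}\sum_{\alpha,y}w_\alpha x_{\alpha,y}.$$

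By (7), $P-Q\le\frac\omega2\sum_\alpha w_\alpha\bar X_\alpha$. Under the kernel that redirects the mass of $\top$ to $\bot$, the saving is $\Gamma P$.

The *reference policy* repeats the special arm. It then plays risky only at the likelier site of each pair $(i,\pm)$, which we call *favoured*. It has $Q=1/2$ and $P=P^*=(1+\omega\bar X_*)/2$.

An adversary can reduce the expected next saving at the hub by at most $rH$, which is the contribution of $\top$. So the robust saving of the reference policy is at least $\Gamma P^*$. Provided this policy is feasible, every $\epsilon$-solution of a typical instance has

$$P\ge\frac{1+\omega(\mu_1-\iota)}2-\frac\epsilon\Gamma.\tag{9}$$

In each of (b) and (c), we add constraints that keep the reference policy feasible and force

$$Q\le\frac12+3\omega\iota+\frac{15\epsilon}\Gamma.\tag{10}$$

Together, (9) and (10) imply the premise of (8). Lemmas 8 and 9, with $\varrho=r$, then give $T=\Omega(nSAH^3/(k^2\epsilon^2))$.

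**(b)** Let $n=\lfloor\min\{m/2,S/4\}\rfloor$. If $n<C_1k^3$, the claim follows from (a).

Otherwise, add a mirror copy of the tree that shares the sites and has $X$ replaced by $-X$. Start at either root with probability $1/2$. A query to a mirror arm is equivalent to a query to the original, so we merge their weights when applying Lemma 8.

Each site $y$ has its own constraint, which charges $1$ for the risky action at $y$. Its threshold is

$$b_y=\frac\Gamma2\Big(1+\frac{1+\omega}{2n}\Big).$$

The reference policy remembers its copy and breaks ties oppositely in the two copies. If it leaves the hub for a state that is not a site, it never plays risky. Each site is favoured in exactly one copy. In that copy, its constraint value $v$ at the hub satisfies

$$v\le\gamma\big[(1-2r)v+rp_{*,y}H+rH\big],$$

and in the other copy the value is zero. Hence the reference policy is feasible.

For any policy, evaluate constraint $y$ under the kernel that redirects the mass of $\top$ to $y$. Its value is $\Gamma\sum_\alpha w_\alpha(1+p_{\alpha,y})x_{\alpha,y}$. Averaging over $y$, an $\epsilon$-solution satisfies

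$$Q+\frac P{2n}\le\frac12+\frac{1+\omega}{4n}+\frac\epsilon\Gamma.$$

By (9), $Q\le\frac12+\frac\omega{4n}+\frac{2\epsilon}\Gamma$. This implies (10), because $1/n\le\iota$.

**(c)** Let $n=\lfloor S/4\rfloor$ and use one tree. The single constraint charges $1/4$ for every risky action. Add a state $\diamond$ with $c_1=1$, which moves to a uniformly random site with probability $r$ and otherwise stays put.

For a stationary policy, $x_{\alpha,y}$ does not depend on $\alpha$. The constraint value of $\diamond$ is therefore $H(1+\gamma Q/4)/(1+\gamma)\ge H/2$. This is the largest constraint value of any state, since sites have value at most $H/4$ and all other states have $c_1=0$. The worst case thus redirects the mass of $\top$ to $\diamond$, and

$$V_1^\pi(\rho)=\Gamma\Big(\frac P4+\frac{1+\gamma Q/4}{1+\gamma}\Big).$$

Let $b_1$ be this expression at $Q=1/2$ and $P=(1+\omega(\mu_1+\iota))/2$. The reference policy can be taken stationary, and it is feasible on typical instances. By (9), an $\epsilon$-solution has

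$$\frac{\gamma}{4(1+\gamma)}\Big(Q-\frac12\Big)\le\frac{\omega\iota}4+\frac{5\epsilon}{4\Gamma}.$$

Since $\gamma\ge1/2$, this gives (10).

**(d)** Let $n=\lfloor S/4\rfloor$, and make the sites absorbing with zero cost. The remaining $J\ge2n$ states are hubs, each forming a group, and $\rho$ is uniform on them. Arm $\alpha$ moves to site $y$ with probability $p_{\alpha,y}/2$, and otherwise to a uniformly random hub. Its $\ell_\infty$ radius is $1/(4n)$. Put $\omega=8\epsilon/(H^2\iota)$.

By (7), every admissible kernel reaches a site with probability at least $e_\alpha=\omega\bar X_\alpha/4$. This value is attained by removing as much mass as possible from each site and spreading it evenly over the hubs. That kernel is admissible because each hub receives at most $1/(2J)\le1/(4n)$.

Let $w$ be the policy's normalised $\gamma$-discounted frequency of arms when every transition leads to a uniformly random hub. Under the kernel just described, each history within the hubs is at most as likely as it is under these uniform transitions. So the saving is at most $\gamma H^2\sum_\alpha w_\alpha e_\alpha$.

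On a typical instance, the special arms reach a site with probability at least $e=\omega(\mu_1-\iota)/4$ per step. Playing them saves at least $\gamma H^2e(1-He)$. Moreover, $He\le2/(H\iota)\le\iota$ by the assumption on $H$. An $\epsilon$-solution therefore has

$$\sum_\alpha w_\alpha\bar X_\alpha\ge(\mu_1-\iota)(1-\iota)-\iota\ge\mu_1-3\iota.$$

Now apply (8) and Lemmas 8 and 9 with $\varrho=1/2$, which gives $T\ge JAn/(50\omega^2)$. ∎
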